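# A nonsmooth maximum principle in Banach state space with derivatives taken only at the optimal trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract** A maximum principle is proved for Lipschitz control systems in an arbitrary Banach space with a constraint $G(x)\in C$, where $G$ is Lipschitz and $C$ is a closed convex set in a second Banach space. Under a constraint qualification of the kind used by Seierstad (2000), the Clarke type derivatives in his adjoint and transversality conditions are replaced by smaller derivatives of Michel–Penot type. Under the same qualification, the classical adjoint equation therefore holds when the Lipschitz data are Gâteaux differentiable only along the optimal trajectory, even with infinitely many equality constraints and without calmness. For separable state spaces the qualification follows from Seierstad's. For nonseparable ones, a radius occurring in his qualification may have to be enlarged by a factor of at most 3. Semilinear evolution equations and constraints on the whole path are included.

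## 1. Introduction

Seierstad (2000, Theorem 3) extended the maximum principle of Clarke (1983) to Lipschitz differential equations in an arbitrary Banach space, with an end constraint in a second Banach space. His conditions use a derivative $d^\beta$ that collects difference quotients at all points near the optimal trajectory. It need not reduce to the ordinary derivative when the latter exists. He obtains the classical adjoint equation from Gâteaux differentiability along the trajectory only for free end problems (his Theorem 1).

Theorem 2 below replaces $d^\beta$ in the conclusion by a smaller derivative $D^\beta$, which equals the Gâteaux derivative whenever that exists. No smoothness or compactness is added. The constraint qualification corresponds to the weakened one in Seierstad's Remark 3, which leaves finitely many directions unrestricted. Remark 1 gives the exact comparison, including a factor 3 in nonseparable spaces.

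Earlier results fall into two groups. Those of the first group allow infinite dimensional constraints, but compute the adjoint from neighbouring points. They use generalized gradients or coderivatives defined by limits (Yong 1990, Seierstad 2000, Mordukhovich 2006), continuous differentiability (Li and Yong 1995), or limits of variations at neighbouring controls (Fattorini and Frankowska 1991; Liu, Lü, Zhang and Zhang 2021).

Those of the second group use derivatives at the optimum only, but restrict the constraint. There are finitely many equality constraints in Halkin (1974), in the Michel–Penot multiplier rule of Ioffe (1993), in the finite dimensional theory of Sussmann (2008), and in the Banach space maximum principle of Blot and Yilmaz (2022). Bachir and Lyu (2023) admit an operator equation whose Fréchet derivative is continuous at the optimum. Jourani and Silva (2018) assume calmness.

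To my knowledge, the combination obtained here is new: derivatives at the optimum only, a merely Lipschitz infinite dimensional constraint, and no calmness. The proof uses the qualification only to correct families of controls, continuously in a parameter and up to a finite dimensional error. The multipliers then come from a fixed point argument at the optimal trajectory. The smoothing is Seierstad's, and its use for controllability is in the spirit of Warga (1975). Ekeland's principle on a space of continuous families is a device from mountain pass theory (Aubin and Ekeland 1984). The fixed point step is related to the arguments of Halkin and Sussmann, and to the mean value inequalities of Clarke and Ledyaev (1994).

## 2. Terminology and notation

$X$ and $Y$ are real Banach spaces, $J=[0,T]$, and $\mathcal X=C(J,X)$. All norms are written $|\cdot|$, and $B(x,r)$ is an open ball. For a subspace $Y_0\subset Y$, $|y^*|_{Y_0}$ is the norm of the restriction of $y^*$ to $Y_0$. Measurable means strongly measurable. Throughout,

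$$\nu=1\ \text{ if $X$ is separable},\qquad \nu=3\ \text{ otherwise}.$$

Let $f:E\to Z$ be a map between Banach spaces, Lipschitz near $x$, and put $\Delta_\lambda f(x,w)=[f(x+\lambda w)-f(x)]/\lambda$. Let $q\in Z^*$ with $|q|\le\beta$. For a weak\* neighbourhood $W$ of $q$, define the continuous sublinear function

$$s^\beta_W(v)=\sup\{\langle v,q'\rangle:q'\in W,\ |q'|\le\beta\}.$$

Seierstad's derivative is

$$d^\beta(f,x,q)(w)=\inf_W\ \limsup_{x'\to x,\ \lambda\searrow0}s^\beta_W\big(\Delta_\lambda f(x',w)\big).\tag{1}$$

The derivative used here is

$$D^\beta(f,x,q)(w)=\inf_W\ \sup_{z\in E}\ \limsup_{\lambda\searrow0}s^\beta_W\big(\Delta_\lambda f(x+\lambda z,w)\big).\tag{2}$$

Clearly $D^\beta\le d^\beta$. Both increase with $\beta$ and are positively homogeneous in the pair $(\beta,q)$. If $\dim Z<\infty$, then (2) is the derivative of $\langle f,q\rangle$ in the sense of Michel and Penot (1984). Since $\Delta_\lambda f(x+\lambda z,w)=\Delta_\lambda f(x,z+w)-\Delta_\lambda f(x,z)$, we have, for any $Z$,

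$$D^\beta(f,x,q)(w)=\langle f'(x)w,q\rangle\quad\text{if $f$ has a Gâteaux derivative at }x.\tag{3}$$

For integrable $\gamma\ge0$, let $\mathcal A(\gamma)$ be the set of linear functionals on $L_\infty(J,X)$ dominated by $\zeta\mapsto\int\gamma|\zeta|dt$. It is convex, and compact for pointwise convergence. Each element has the form $\int\langle\zeta(t),a(t)\rangle dt$, with $a:J\to X^*$ scalarwise measurable and $|a(t)|\le\gamma(t)$ (Ionescu Tulcea 1969, Ch. VII). We denote the element by $a$. Elements of $\mathcal X^*$ are identified, isometrically, with regular $X^*$-valued Borel measures of bounded variation (Singer's theorem, see Hensgen 1996).

Three standard theorems are used.

- *Ekeland's principle.* If $I\ge0$ is continuous on a complete metric space, $I(u)\le1$ and $b>0$, then some $\tilde u$ within distance $b$ of $u$ minimizes $I+\operatorname{dist}(\cdot,\tilde u)/b$.
- *The Kakutani–Fan–Glicksberg theorem.* A set-valued self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.
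- *The Kneser–Fan minimax theorem.* For a separately affine function on a product of convex sets, $\min\sup=\sup\min$ if the minimizing variable ranges over a compact set on which the function is continuous.

## 3. The control system

Let $S(t)$ be a strongly continuous semigroup of contractions on $X$, and put $(\mathcal Kf)(t)=\int_0^tS(t-s)f(s)ds$. The state equation is

$$x=S(\cdot)x_0+\mathcal K\,[g(\cdot,x(\cdot),u(\cdot))].\tag{4}$$

For $S(t)=I$ this is $\dot x=g(t,x,u)$, $x(0)=x_0$. A general strongly continuous semigroup is reduced to the contractive case by renorming $X$ and moving a multiple of the identity into $g$.

Controls belong to a family $\mathcal U$ of measurable functions from $J$ into a metric space $U$. A *system pair* $(x,u)$ is a control $u\in\mathcal U$ together with a solution $x\in\mathcal X$ of (4). Given $\phi:\mathcal X\to\mathbb R$, $G:\mathcal X\to Y$ and a closed convex set $C\subset Y$, the problem is

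$$\text{maximize }\phi(x)\text{ over system pairs with }G(x)\in C.\tag{5}$$

Let $(x^*,u^*)$ be optimal, at least locally in the metric $\sigma(u,u')=\operatorname{meas}\{u\ne u'\}$. Put $c^*=G(x^*)$ and $g^u_t=g(t,\cdot,u(t))$. The following assumptions are in force throughout.

**(A1)** For $u\in\mathcal U$ and $x\in X$, the map $t\mapsto g_t^u(x)$ is measurable. There are $\varsigma>0$ and nonnegative $M,M_0\in L_1(J,\mathbb R)$ such that every $g^u_t$ is Lipschitz of rank $M(t)$ and bounded by $M_0(t)$ on $B(x^*(t),\varsigma)$. On $B(x^*,\varsigma)$, $\phi$ and $G$ are Lipschitz of ranks $M_\phi>0$ and $M_G$.

**(A2)** $\mathcal U$ is $\sigma$-complete and closed under switching between two controls on a measurable set.

Define

$$\Lambda(t)=\exp\int_t^TM,\qquad L=2\Lambda(0),\qquad b_0=\int_J(1+M_0),\qquad \sigma_1(u,u')=\int_{\{u\neq u'\}}(1+M_0).$$

The metric $\sigma_1\ge\sigma$ is uniformly equivalent to $\sigma$. Fix a positive $r_0\le\min(b_0,\varsigma/(4L))$ such that $u^*$ is optimal within $\sigma_1$-distance $r_0$.

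Given $u_1,\dots,u_n\in\mathcal U$ and $\xi\in\mathbb R^n_+$, with the norm $|\xi|=\sum|\xi_i|$, the *mixed field* is

$$g_t^{u,\xi}=(1-|\xi|)g_t^u+\sum_i\xi_ig_t^{u_i}.$$

Suppose $\sigma_1(u,u^*)+b_0|\xi|\le r_0$. By local existence and Gronwall's inequality, (4) with this field has a unique solution $x^{u,\xi}$. It lies within $\varsigma/4$ of $x^*$, and

$$|x^{u,\xi}-x^{u',\xi'}|\le L\big(\sigma_1(u,u')+b_0|\xi-\xi'|\big).\tag{6}$$

We write $x^u=x^{u,0}$.

For $m\ge0$, let $\mathcal P_m$ be the set of pairs $(\mu,a)$ with $\mu\in\mathcal X^*$, $|\mu|\le m$ and $a\in\mathcal A(mM\Lambda)$. It is compact when $\mathcal X^*$ carries the weak\* topology. The *adjoint function* $p:J\to X^*$ of such a pair is defined by

$$\langle w,p(t)\rangle=\int_{[t,T]}\langle S(s-t)w,d\mu(s)\rangle+\int_t^T\langle S(s-t)w,a(s)\rangle ds.\tag{7}$$

Then $|p(t)|\le m\Lambda(t)$, and Fubini's theorem gives

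$$\int_J\langle f,p\rangle dt=\langle\mathcal Kf,\mu\rangle+\int_J\langle\mathcal Kf,a\rangle dt\qquad\text{for } f\in L_1(J,X).\tag{8}$$

## 4. Necessary conditions

Put $\beta(t)=(M_\phi+M_G)\Lambda(t)$. A pair $(\lambda_0,y^*)\in[0,1]\times Y^*$ with $|y^*|\le1$ is called a *multiplier* if there are $\mu_0,\mu_1,a$, with $(\mu_0+\mu_1,a)\in\mathcal P_{M_\phi+M_G}$ and adjoint function $p$, for which the following three conditions hold.

For each $u\in\mathcal U$, for a.e. $t$,

$$\langle g(t,x^*(t),u(t)),p(t)\rangle\le\langle g(t,x^*(t),u^*(t)),p(t)\rangle.\tag{9}$$

For each $w\in X$, for a.e. $t$,

$$\langle w,a(t)\rangle\le D^{\nu\beta(t)}\big(g^{u^*}_t,x^*(t),p(t)\big)(w).\tag{10}$$

For each $w\in\mathcal X$,

$$\langle w,\mu_0\rangle\le D^1(\phi,x^*,\lambda_0)(w),\qquad\langle w,\mu_1\rangle\le D^1(G,x^*,y^*)(w),\qquad\langle C-c^*,y^*\rangle\ge0.\tag{11}$$

**Theorem 1** (Free end, or calm constraint.) Assume that, for some $b\ge0$,
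$$\phi(x^u)-\phi(x^*)\le b\operatorname{dist}(G(x^u),C)\quad\text{for all $u$ near $u^*$.}$$
Then there is a multiplier with $\lambda_0=1/(1+b)$. In particular, $\lambda_0=1$ can be taken if $Y=\{0\}$.

The general case requires a qualification. Consider a system pair $(x,\hat u)$, an element $y^*\in Y^*$, and a pair $(\mu,a)\in\mathcal P_{M_G}$ with adjoint function $p$, subject to four conditions:

$$\sigma(\hat u,u^*)\le\varepsilon,\qquad|y^*|=1,\qquad\inf\langle C-G(x),y^*\rangle>0.\tag{12}$$

$$\int_J\langle g^u_t(x(t))-g^{\hat u}_t(x(t)),p(t)\rangle dt\le\varepsilon\quad\text{for all }u\in\mathcal U.\tag{13}$$

$$\langle w,a(t)\rangle\le d^{\nu M_G\Lambda(t)}(g_t^{\hat u},x(t),p(t))(w)\quad\text{a.e., for each }w\in X.\tag{14}$$

$$\langle w,\mu\rangle\le d^1(G,x,y^*)(w)\quad\text{for all }w\in\mathcal X.\tag{15}$$

**(Q)** There are a finite dimensional subspace $Y_0\subset Y$ and an $\varepsilon>0$ such that (12)–(15) imply $|y^*|_{Y_0}>\varepsilon$.

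Decreasing $\varepsilon$ preserves (Q). It is always taken so small that (12) implies $\sigma_1(\hat u,u^*)\le r_0$.

**Theorem 2** (General constraint, Lipschitz data.) Assume (A1), (A2) and (Q). Then there is a multiplier with

$$\lambda_0+|y^*|_{Y_0}=\kappa>0.\tag{16}$$

The number $\kappa$ is given in (27). It depends only on $\varepsilon,M_\phi,M_G,L,b_0$ and the norm of a projection of $Y$ onto $Y_0$.

**Theorem 3** (General constraint, Gâteaux derivatives at the optimal trajectory.) Assume (A1), (A2) and (Q). Let $\phi$ and $G$ have Gâteaux derivatives at $x^*$, and let $g_t^{u^*}$ have a Gâteaux derivative $g_x(t)$ at $x^*(t)$ for a.e. $t$. Then there are $(\lambda_0,y^*)\neq0$, with $\lambda_0\ge0$ and $\langle C-c^*,y^*\rangle\ge0$, and a bounded scalarwise measurable $p$ satisfying (9) and

$$\langle w,p(t)\rangle=\int_{[t,T]}\langle S(s-t)w,d\mu(s)\rangle+\int_t^T\langle g_x(s)S(s-t)w,p(s)\rangle ds\tag{17}$$

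for all $w$ and $t$, where $\mu=\lambda_0\phi'(x^*)+G'(x^*)^*y^*$.

**Remark 1** (Comparison with Seierstad's Theorem 3.) Let $S(t)=I$, and let $\phi$ and $G$ depend on $x(T)$ only. Take $M_G\ge1$, as is implicit in his condition (16), where $M_G$ serves as the radius for $y^*$.

By (11), $\mu_0$ and $\mu_1$ are concentrated at $T$. So $p$ is absolutely continuous, with $-d\langle w,p\rangle/dt=\langle w,a\rangle$. After dividing the multipliers by $\nu$, conditions (9)–(11) give his conclusions (7), (11) and (18) with $D$ in place of $d$.

Suppose $X$ is separable, or $M_\phi\ge2M_G$. Then (12)–(15) imply his conditions (13)–(16) with $\hat p=0$. Hence his qualification (17), and also the weaker one in his Remark 3, imply (Q). In his notation, take $Y_0=Y'+\mathbb Ry$ and $\varepsilon<\varepsilon'/\max(1,|y|)$, with $Y'=\{0\}$ in the case of (17).

In the remaining nonseparable case, his qualification has to be assumed with the radius $3M_G\Lambda(t)$ in place of $\beta(t)$. The factor 3 comes from the end of the proof of Lemma 2, and I have not been able to remove it.

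**Remark 2** (Cases where (Q) is automatic.) Condition (Q) holds if the sum of $C$ and the unit ball of some finite dimensional subspace has an interior point. This covers finitely many equality constraints together with a state constraint $k(t,x(t))\le0$, where $k$ is continuous, and Lipschitz in $x$ uniformly in $t$. In particular, (Q) does not imply calmness.

**Remark 3** (The conclusion is strictly stronger.) Let $H$ be an infinite dimensional separable Hilbert space and $e\in H$ a unit vector. Take

$$X=\mathbb R\times H,\quad Y=H,\quad C=\{0\},\quad T=1,\quad \dot x=u,\quad |u|\le1,\quad x_0=0.$$

Write $x(1)=(s,h)$, let $k(s)=s^2\sin(1/s)$ with $k(0)=0$, and put $\phi=s+2\langle h,e\rangle$ and $G=h-k(s)e$.

Here (Q) holds with $Y_0=\{0\}$ and small $\varepsilon<1/2$. Indeed, (14) and (15) make $p$ a constant of norm at least 1, which contradicts (13).

The control $u=0$ satisfies Seierstad's conditions with $p=0$, $\lambda_0=1/2$ and $y^*=-e$, because $-1/2\in\partial k(0)=[-1,1]$. The same is true with limiting subdifferentials. Theorem 3 excludes this control. Condition (9) forces $p=0$, and then $k'(0)=0$ gives $\lambda_0=0$ and $y^*=0$.

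**Remark 4** (Surjectivity of the linearization cannot replace (Q).) Keep the system of Remark 3. By Benyamini and Sternfeld (1983), there is a Lipschitz retraction of the unit ball of $H$ onto its sphere. Extend it by the identity to a map $F:H\to H$, and put

$$\phi=s,\qquad G(s,h)=s^2F(h/s^2)\ \ (s\ne0),\qquad G(0,h)=h.$$

Since $F-I$ is Lipschitz with bounded support, $G$ is locally Lipschitz. As $|G(s,h)-h|\le2s^2$, it is Fréchet differentiable at $0$ with surjective derivative. It vanishes only at $0$, so $u^*=0$ is optimal. Yet (9) and (17) give $(\lambda_0,y^*)=p=0$. Thus a surjective derivative at the optimum, which suffices for continuously differentiable data, does not suffice in Theorem 3.

**Remark 5** (A wave equation with prescribed terminal state.) Let $\Omega$ be a bounded smooth domain, $\omega\subset\Omega$ open, and $f:\mathbb R\to\mathbb R$ any Lipschitz function. Minimize $\frac12\iint u^2$ subject to

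$$z_{tt}=\Delta z+f(z)+1_\omega u,\qquad z|_{\partial\Omega}=0,$$

with $(z,z_t)$ prescribed in $H_0^1\times L_2$ at both $0$ and $T$. Assume that the equation with $f=0$ is exactly controllable in time $T$, and let $u^*\in L_\infty(J,L_2(\omega))$ be optimal, with state $z^*$. Then (Q) holds.

If the space-time gradient of $z^*$ is nonzero a.e., Theorem 3 gives $(\lambda_0,\psi)\ne0$ with

$$\psi_{tt}=\Delta\psi+f'(z^*)\psi,\qquad\psi|_{\partial\Omega}=0,\qquad\psi=\lambda_0u^*\ \text{ on }J\times\omega,$$

the equation being understood in the mild sense. This is so even if the Clarke gradient of $f$ is $[-1,1]$ at every point.

Remarks 2 and 5 are proved in the Appendix.

## 5. Proofs

The proofs pass through the following property of a weak\* closed set $N\subset[0,1]\times\{y^*:|y^*|\le1\}$.

**(P)** There is an $r>0$ such that the following holds. Let $\Theta$ be a compact metric space, and let $\theta\mapsto(u_\theta,c_\theta)\in\mathcal U\times C$ be continuous, with $\sigma_1(u_\theta,u^*)+|c_\theta-c^*|\le r$. Then for every $\eta>0$ there is a norm continuous map $\theta\mapsto(\lambda_0(\theta),y^*(\theta))\in N$ with

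$$\lambda_0(\theta)\big[\phi(x^{u_\theta})-\phi(x^*)\big]+\langle G(x^{u_\theta})-c_\theta,\,y^*(\theta)\rangle\le\eta.\tag{18}$$

Lemmas 1–3 show that (P) yields a multiplier in $N$. Lemma 4 and the proof of Theorem 2 derive (P) from (Q). Two routine facts, Lemma A on chattering and Lemma B on smoothing, are in the Appendix.

Rescaled trajectories need not stay in a compact set, whereas (2) tests one $z$ at a time. The first lemma deals with this difficulty: its test set $\Gamma$ is finite and independent of $z$ and $\psi$.

**Lemma 1** Let $w_1,\dots,w_l\in X$ and $R\in\mathbb N$. Choose $\tau$ with $1/\tau\in\mathbb N$ and $2\tau\sum|w_j|\le1/R$, and put

$$\Gamma=\Big\{-\tau\sum_j k_jw_j:\ k_j\in\{0,1,\dots,R/\tau\}\Big\}.$$

Let $z\in\mathcal X$. Let $\psi(t,x)$ be real valued and measurable in $t$, with $\psi(t,0)=0$. Assume it is Lipschitz in $x$ of integrable rank $\gamma(t)$ on a ball containing $z(J)$, $\Gamma$ and all the sets $\Gamma+\tau w_j$. Put

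$$h_j(t)=\max_{e\in\Gamma}\,[\psi(t,e+\tau w_j)-\psi(t,e)]/\tau .$$

Then some $a\in\mathcal A(\gamma)$ satisfies

$$\int\langle z,a\rangle dt+R\sum_j\int\big(\langle w_j,a\rangle-h_j\big)^+dt\le\int\psi(t,z(t))dt+\frac1R\int\gamma\,dt.\tag{19}$$

The same holds with $J$ replaced by a single point of mass one and $X$ by any Banach space.

*Proof* Fix $t$ and $s\in[0,R]^l$. Suppose first that the $s_j$ are multiples of $\tau$, and let $e=-\sum s_jw_j$. Walking in $\Gamma$ from $e$ to $0$ by steps $\tau w_j$ gives

$$-\sum s_jh_j\le\psi(t,e)\le\psi(t,z)+\gamma|z-e|.$$

Since $|h_j|\le\gamma|w_j|$, rounding gives, for arbitrary $s\in[0,R]^l$,

$$-\gamma\Big|z+\sum s_jw_j\Big|-\sum s_jh_j\le\psi(t,z)+\gamma/R.\tag{20}$$

Consider $\int[\langle z+\sum s_jw_j,a\rangle-\sum s_jh_j]dt$ as a function of $a\in\mathcal A(\gamma)$ and of measurable $s:J\to[0,R]^l$. By the Hahn–Banach theorem, its minimum over $a$ is the integral of the left side of (20). Its supremum over $s$ is the left side of (19). The minimax theorem gives (19). □

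In the passages to the limit, objects are indexed by $(\iota,k)$, with $\iota$ in a directed set and $k\in\mathbb N$. On each of the two index sets, fix an ultrafilter containing all tails, and write $\operatorname{Lim}=\lim_\iota\lim_k$. This is a limit along an ultrafilter on the product. It therefore exists in any compact Hausdorff space and commutes with continuous maps.

**Lemma 2** (a) Let $(\mu,a)=\operatorname{Lim}(\mu^{\iota k},a^{\iota k})$ in $\mathcal P_m$, with adjoint functions $p$ and $p^{\iota k}$, and let $w\in X$. For all large $\iota$, let $\mathcal V_\iota$ be a nonempty finite set of sequences $v=(v_k)$ of measurable functions $J\to X$ with $|v_k(t)|\le M(t)|w|$. Assume

$$\operatorname{Lim}\int\Big(\langle w,a^{\iota k}\rangle-\max_{v\in\mathcal V_\iota}\langle v_k,p^{\iota k}\rangle\Big)^+dt=0.\tag{21}$$

Then there is a countable set $\mathcal V\subset\bigcup\mathcal V_\iota$ such that, for a.e. $t$,

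$$\langle w,a(t)\rangle\le\inf_W\ \sup_{v\in\mathcal V}\ \limsup_k\ s_W^{\nu m\Lambda(t)}(v_k(t)),$$

where $W$ runs over the weak\* neighbourhoods of $p(t)$.

(b) Let $q=\operatorname{Lim}q^{\iota k}$ in the unit ball of $Z^*$. Let the $\mathcal V_\iota$ be nonempty finite sets of sequences in a fixed bounded subset of $Z$. Then

$$\operatorname{Lim}\max_{v\in\mathcal V_\iota}\langle v_k,q^{\iota k}\rangle\le\inf_W\ \sup_{v\in\bigcup\mathcal V_\iota}\ \limsup_k s_W^1(v_k),$$

where $W$ runs over the weak\* neighbourhoods of $q$.

*Proof* Part (b) holds because $q^{\iota k}\in W$ on a set of the ultrafilter.

To prove (a), define for finite $F\subset X$

$$h_F(t,x)=\max_{|q|\le m\Lambda(t)}\Big[\langle x,q\rangle-\sum_{e\in F}|\langle e,q-p(t)\rangle|\Big].$$

This is a continuous function of $x$, $\Lambda(t)$ and the numbers $\langle e,p(t)\rangle$. So $h_F(t,v_k(t))$ is measurable. Moreover $|h_F(t,x)|\le m\Lambda(t)|x|$, and

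$$\langle v_k,p^{\iota k}\rangle\le h_F(t,v_k)+\sum_{e\in F}|\langle e,p^{\iota k}-p\rangle|.$$

By Lemma A(b), the integral of the last sum has Lim equal to zero.

The essential supremum of the functions $\limsup_kh_F(t,v_k(t))$, $v\in\bigcup\mathcal V_\iota$, equals the supremum over a countable subfamily $\mathcal V_F$. Integrate over an arbitrary measurable set, and use (21) and Fatou's lemma in $k$. This gives

$$\langle w,a(t)\rangle\le\sup_{v\in\mathcal V_F}\limsup_kh_F(t,v_k(t))\quad\text{a.e.}\tag{22}$$

By countably many enlargements, construct a countable $\mathbb Q$-linear set $X_0\subset X$ with the following property: for every finite $F\subset X_0$, every $v\in\mathcal V_F$ and every $k$, we have $v_k(t)\in\operatorname{cl}X_0$ a.e. If $X$ is separable, take $X_0$ dense. Let finite sets $F_j$ increase to $X_0$, and put $\mathcal V=\bigcup_j\mathcal V_{F_j}$.

Fix $t$ outside the countably many null sets involved. By (22), for each $j$ there are $v^j\in\mathcal V$ and, for infinitely many $k$, functionals $q_{jk}$ of norm at most $m\Lambda(t)$ such that

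$$\langle v^j_k(t),q_{jk}\rangle-\sum_{e\in F_j}|\langle e,q_{jk}-p(t)\rangle|\ge\langle w,a(t)\rangle-1/j.$$

The sums are bounded independently of $j$ and $k$. Let $q_j$ be a weak\* cluster point of $(q_{jk})_k$, and let $q$ be one of $(q_j)$. Then $q-p(t)$ is bounded on $X_0$, so it vanishes on $\operatorname{cl}X_0$.

Put $q'_{jk}=q_{jk}-q+p(t)$. This functional has the same value at $v_k^j(t)$ as $q_{jk}$. Its norm is at most $\nu m\Lambda(t)$, since $q=p(t)$ in the separable case. Given an open $W\ni p(t)$, there are infinitely many $j$ for which $q'_{jk}\in W$ for infinitely many $k$. This proves (a). □

**Lemma 3** If $N$ has property (P), then $N$ contains a multiplier.

*Proof* An index $\iota$ consists of finitely many pairs $(u_i,c_i)\in\mathcal U\times C$, $i=1,\dots,n$, finitely many directions in $X$, finitely many directions in $\mathcal X$, and an integer $R\ge1$. Indices are ordered by inclusion and by the size of $R$.

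Fix $\iota$. Let $\lambda>0$ be so small, depending on $\iota$, that the expressions below are defined and (P) applies. Write

$$\phi_\lambda(z)=\Delta_\lambda\phi(x^*,z),\qquad G_\lambda(z)=\Delta_\lambda G(x^*,z),\qquad g_\lambda(t,z)=\Delta_\lambda g_t^{u^*}(x^*(t),z),$$

and put $f_i(t)=g_t^{u_i}(x^*(t))-g_t^{u^*}(x^*(t))$.

Let $\Theta$ be the simplex of probability vectors in $\mathbb R^n$, and put $z_\theta=(x^{u^*,\lambda\theta}-x^*)/\lambda$. By (6), $z_\theta$ is continuous in $\theta$ and $|z_\theta|\le b:=Lb_0$. It satisfies

$$z_\theta=\mathcal K\Big[g_\lambda(\cdot,z_\theta)+\sum\theta_if_i+e_\theta\Big],\qquad|e_\theta(t)|\le2\lambda bM(t).\tag{23}$$

Use Lemma A(c) to approximate $x^{u^*,\lambda\theta}$ by the trajectories of a continuous family of controls. Apply (P) to this family, with $c_\theta=c^*+\lambda\sum\theta_i(c_i-c^*)$. If both errors are small enough, we obtain a continuous $(\lambda_0(\theta),y^*(\theta))\in N$ with

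$$\lambda_0(\theta)\phi_\lambda(z_\theta)+\Big\langle G_\lambda(z_\theta)-\sum\theta_i(c_i-c^*),\,y^*(\theta)\Big\rangle\le1/R.\tag{24}$$

*The fixed point.* Consider the compact convex set of quadruples $(\theta,\mu_0,\mu_1,a)$ with $\theta\in\Theta$, $|\mu_0|\le M_\phi$, $|\mu_1|\le M_G$ and $a\in\mathcal A(M\beta)$. For such a quadruple, let $p$ be the adjoint function of $(\mu_0+\mu_1,a)$, and put

$$H_i=\int\langle f_i,p\rangle dt-\langle c_i-c^*,y^*(\theta)\rangle.$$

Assign to it all quadruples $(\theta',\mu_0',\mu_1',a')$ with the following properties.

- $\theta'$ maximizes $\sum\theta_i'H_i$ over $\Theta$.
- $a'$ satisfies (19) for $z=z_\theta$, $\psi=\langle g_\lambda(t,\cdot),p(t)\rangle$, $\gamma=M\beta$, and the chosen directions in $X$.
- $\mu'_0$ and $\mu_1'$ satisfy the one-point version of (19) in $\mathcal X$, for $z=z_\theta$ and the chosen directions in $\mathcal X$. For $\mu_0'$ take $\psi=\lambda_0(\theta)\phi_\lambda$ and $\gamma=M_\phi$. For $\mu_1'$ take $\psi=\langle G_\lambda,y^*(\theta)\rangle$ and $\gamma=M_G$.

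The assigned set is convex, and it is nonempty by Lemma 1. By Lemma A(b), the numbers $H_i$, the right sides of (19), and the functions $h_j\in L_1$ depend continuously on the quadruple. The left sides of (19) are jointly lower semicontinuous, because the integral of a positive part is the supremum of the integrals over measurable subsets. So the graph is closed, and there is a fixed point.

At the fixed point, add the three inequalities (19). Let $\mathcal E$ be the sum of all the positive part terms, without the factor $R$. Since $M_\phi+M_G+\int M\beta=\beta(0)$,

$$\langle z_\theta,\mu_0+\mu_1\rangle+\int\langle z_\theta,a\rangle+R\,\mathcal E\le\lambda_0\phi_\lambda(z_\theta)+\langle G_\lambda(z_\theta),y^*\rangle+\int\langle g_\lambda(\cdot,z_\theta),p\rangle+\frac{\beta(0)}R.$$

The Lipschitz bounds give the first estimate below. For the second, drop $R\,\mathcal E$, use (8), (23) and (24), and note that $\sum\theta_iH_i=\max_iH_i$:

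$$\mathcal E\le\frac{(2b+1)\beta(0)}R,\qquad\max_iH_i\le\frac{1+\beta(0)}R+2\lambda b\beta(0).\tag{25}$$

*The limit.* For each $\iota$, carry out this construction along a sequence of values $\lambda\searrow0$, indexed by $k$. Let $\lambda_0,y^*,\mu_0,\mu_1,a$ now denote the Lim of the resulting objects, and let $p$ be the corresponding adjoint function. Then $(\lambda_0,y^*)\in N$. By (25),

$$\int\langle g_t^u(x^*(t))-g_t^{u^*}(x^*(t)),p(t)\rangle dt\le\langle c-c^*,y^*\rangle\quad\text{for all }(u,c)\in\mathcal U\times C.$$

Taking $u=u^*$ gives the last part of (11). Taking $c=c^*$, and switching between $u$ and $u^*$, gives (9).

The quotients that define the $h_j$ have the form required in (2). For instance,

$$[G_\lambda(e+\tau w)-G_\lambda(e)]/\tau=\Delta_{\lambda\tau}G\big(x^*+\lambda\tau(e/\tau),\,w\big),$$

where $\tau$ and the finite set of points $e$ depend on $\iota$ but not on $k$. Each $w$ is among the chosen directions for large $\iota$, and $\operatorname{Lim}\mathcal E=0$. So Lemma 2(a) gives (10), and Lemma 2(b) gives the rest of (11). □

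The following selection is used twice. If $e:\Theta\to Y$ is continuous and $\eta>0$, then the Hahn–Banach theorem and a partition of unity give a continuous $q:\Theta\to Y^*$ with

$$|q|\le1,\qquad\langle e,q\rangle\le-|e|+\eta.\tag{26}$$

**Proof of Theorem 1** Apply (26) to $e=G(x^{u_\theta})-c_\theta$. Then $(1/(1+b),q)$ satisfies (18). So the set $N=\{1/(1+b)\}\times\{|y^*|\le1\}$ has property (P), and Lemma 3 applies. □

From now on assume (Q), and put $r_1=\min(r_0,\varepsilon)$. The next lemma turns (Q) into a descent step that is continuous in a parameter.

**Lemma 4** Let $\Theta$ be a compact metric space, and let $u_\theta$ be a continuous family with $\sigma_1(u_\theta,u^*)<r_1$. Let $C_\theta\supset C$ be closed convex sets, continuous in the Hausdorff distance, and put $d_\theta=\operatorname{dist}(\cdot,C_\theta)$. Let $\Theta_0\subset\Theta$ be nonempty and compact. Assume that, for $\theta\in\Theta_0$,

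(i) $G(x^{u_\theta})\notin C_\theta$;

(ii) if $|y^*|=1$ and $\langle C_\theta-G(x^{u_\theta}),y^*\rangle\ge0$, then $|y^*|_{Y_0}\le\varepsilon$.

Then there are $u_1,\dots,u_n\in\mathcal U$ and $\ell_0>0$ with the following property. For each continuous $\ell:\Theta\to(0,\ell_0]$ there is a continuous $\xi:\Theta\to\mathbb R^n_+$, with $|\xi(\theta)|=\ell(\theta)$, such that

$$d_\theta\big(G(x^{u_\theta,\xi(\theta)})\big)\le d_\theta\big(G(x^{u_\theta})\big)-\varepsilon\ell(\theta)/2\qquad\text{for }\theta\in\Theta_0.$$

*Proof* *Step 1: smoothing.* Let $\iota$ consist of finitely many controls $u_1,\dots,u_n$ and finitely many directions in $X$ and in $\mathcal X$. Choose a closed separable $S$-invariant subspace $X_1\subset X$ with two properties.

- It contains $x_0$, the directions in $X$, and the values of the directions in $\mathcal X$.
- For $u=u_i$ and for $u=u_\theta$, the map $g_t^u$ sends $X_1\cap B(x^*(t),\varsigma)$ into $X_1$ for a.e. $t$.

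Such a subspace is obtained by countably many enlargements. Indeed, measurable functions are essentially separably valued, and it suffices to treat a countable dense set of $\theta$. Put $\mathcal X_1=C(J,X_1)$, and let $Y_1$ be a closed separable subspace containing $G(\mathcal X_1\cap B(x^*,\varsigma))$.

Using Lemma B, smooth $g$, $G$ and $d_\theta$ at scale $\delta$ along $X_1$, $\mathcal X_1$ and $Y_1$ respectively. There is an $\bar\ell>0$, independent of $\iota$, such that for $|\xi|,\delta\le\bar\ell$ the equation with the smoothed field $(g_t^{u_\theta,\xi})^\delta$ has a solution $x\in\mathcal X_1\cap B(x^*,\varsigma/2)$. Define

$$\Psi^\delta(\theta,\xi)=d_\theta^\delta(G^\delta(x)).$$

By Gronwall's inequality, $\Psi^\delta(\theta,\xi)\to d_\theta(G(x^{u_\theta,\xi}))$ uniformly as $\delta\to0$.

Put
$$A(t)=\nabla(g_t^{u_\theta,\xi})^\delta(x(t)),\qquad f_i(t)=(g_t^{u_i})^\delta(x(t))-(g_t^{u_\theta})^\delta(x(t)).$$
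Here $A(t)$ is an operator on $X_1$ of norm at most $M(t)$. Let $z_i$ solve $z_i=\mathcal K[Az_i+f_i]$. By dominated convergence, $x+hz_i$ solves the equation with $\xi_i$ increased by $h$, up to an $L_1$-error $o(h)$. Hence $\partial x/\partial\xi_i=z_i$.

Lemma B, dominated convergence and Gronwall's inequality show that $z_i$ is continuous in $(\theta,\xi)$. The chain rule holds for Lipschitz Gâteaux differentiable maps. So the derivatives $\partial_i\Psi^\delta=\partial\Psi^\delta/\partial\xi_i$ exist and are continuous in $(\theta,\xi)$.

*Step 2: the adjoint of the smoothed system.* Let $-y^*$ be a subgradient at $G^\delta(x)$ of the convex function $d_\theta^\delta$ on $Y$. It has norm at most 1 and agrees with the derivative on $Y_1$. Extend $w\mapsto\langle\nabla G^\delta(x)w,y^*\rangle$ from $\mathcal X_1$ to $\mu\in\mathcal X^*$ with $|\mu|\le M_G$.

On $X_1$, solve (7) with $a=A^*p$ by successive approximation. The iterates, and hence the solution, satisfy $|p|\le M_G\Lambda$. Extend $a$ by the Hahn–Banach theorem so that $(\mu,a)\in\mathcal P_{M_G}$. Since $X_1$ is $S$-invariant, this does not change $p$ on $X_1$. Now (8), applied to $Az_i+f_i$, gives

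$$-\partial_i\Psi^\delta(\theta,\xi)=\langle z_i,\mu\rangle=\int\langle f_i,p\rangle dt.$$

*Step 3: use of (Q).* We claim that, for some $\iota$ and some $\ell_0\in(0,\bar\ell)$,

$$\min_i\partial_i\Psi^\delta(\theta,\xi)<-\varepsilon\quad\text{whenever }\theta\in\Theta_0,\ |\xi|\le\ell_0,\ 0<\delta\le\ell_0.$$

Suppose not, and choose a violating triple $(\theta,\xi,\delta)$ for each $(\iota,\ell_0)$. Direct these indices by inclusion and by decreasing $\ell_0$. Let $\bar\theta\in\Theta_0$ be a cluster point of the resulting net of parameters $\theta$, and put $\bar u=u_{\bar\theta}$, $\bar x=x^{\bar u}$.

For each $\iota$ and $k$, select a violating triple that belongs to an index at least as large as $\iota$, and for which $|\xi|$, $\delta$, $\operatorname{dist}(\theta,\bar\theta)$ and $\sigma_1(u_\theta,\bar u)$ are at most $2^{-k}$. Mark the corresponding objects of Steps 1 and 2 by $\iota k$. For each $\iota$, $x^{\iota k}\to\bar x$ as $k\to\infty$. Let $y^*,\mu,a$ be the Lim of $y^{*\iota k},\mu^{\iota k},a^{\iota k}$. We verify (12)–(15) for the pair $(\bar x,\bar u)$.

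The subgradient inequalities pass to the limit. By (i), they give

$$\langle C_{\bar\theta}-G(\bar x),y^*\rangle\ge d_{\bar\theta}(G(\bar x))>0.$$

Together with $|y^*|\le1$, this forces $|y^*|=1$. Since $C\subset C_{\bar\theta}$, (12) holds.

A given $u\in\mathcal U$ is one of the $u_i$ for large $\iota$. As $k\to\infty$, the corresponding $f_i$ converge in $L_1$ to $g^u_t(\bar x(t))-g_t^{\bar u}(\bar x(t))$. So Step 2 and Lemma A(b) give (13).

Fix $w\in X$. For large $\iota$ we have $\langle w,a^{\iota k}\rangle=\langle v_k,p^{\iota k}\rangle$ a.e., where $v_k=A^{\iota k}w$. For fixed $\iota$ and a.e. $t$, the Borel–Cantelli lemma gives $u_\theta(t)=\bar u(t)$ for all large $k$. For such $k$, $v_k(t)$ is within $2^{1-k}M(t)|w|$ of a limit, as $\lambda\searrow0$, of averages of quotients $\Delta_\lambda g_t^{\bar u}(x',w)$ with $|x'-x^{\iota k}(t)|\le2^{-k}$. By Jensen's inequality, every continuous sublinear function $s$ therefore satisfies

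$$\limsup_ks(v_k(t))\le\limsup_{x'\to\bar x(t),\ \lambda\searrow0}s\big(\Delta_\lambda g_t^{\bar u}(x',w)\big).$$

Only countably many sequences occur in the conclusion of Lemma 2(a), so that lemma gives (14). In the same way, Lemma 2(b) gives (15).

Thus $|y^*|_{Y_0}>\varepsilon$ by (Q). This contradicts (ii), and the claim is proved.

*Step 4: descent.* Given $\ell(\cdot)$, choose $\delta\le\ell_0$ so that the smoothing error in $\Psi^\delta$ is at most $\varepsilon\min\ell/8$. On $\Theta_0\times\{|\xi|\le\ell_0\}$, let $\pi(\theta,\xi)$ be the probability vector with entries proportional to $(-\partial_i\Psi^\delta-\varepsilon)^+$. It is continuous, and $\sum\pi_i\partial_i\Psi^\delta<-\varepsilon$. By Tietze's theorem and a retraction onto the simplex, extend $\pi$ to a continuous probability vector on $\Theta\times\{|\xi|\le\ell_0\}$.

For $j^*\in\mathbb N$, put
$$\xi^0=0,\qquad\xi^{j+1}=\xi^j+\frac{\ell(\theta)}{j^*}\,\pi(\theta,\xi^j),\qquad\xi(\theta)=\xi^{j^*}.$$
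Then $\xi$ is continuous and $|\xi|=\ell$. The partial derivatives are uniformly continuous. So for large $j^*$,

$$\Psi^\delta(\theta,\xi(\theta))\le\Psi^\delta(\theta,0)-\tfrac34\varepsilon\ell(\theta)\quad\text{on }\Theta_0 .$$

Removing the smoothing costs at most $\varepsilon\ell(\theta)/4$. □

**Proof of Theorem 2** Let $\Pi$ be a bounded projection of $Y$ onto $Y_0$, and let $B_0$ be the closed unit ball of $Y_0$. Put

$$\begin{gathered}b_1=\frac{4b_0}\varepsilon,\qquad b_2=\frac{1+M_GLb_1}\varepsilon,\qquad b_3=M_\phi Lb_1,\\ b_4=b_2+3b_3,\qquad\kappa=\frac1{(1+|\Pi|)(1+b_4)}.\end{gathered}\tag{27}$$

Let $N$ be the set of pairs with $\lambda_0\in[0,1]$ and $|y^*|\le1$ that satisfy (16). It is weak\* closed because $Y_0$ is finite dimensional. By Lemma 3, it suffices to prove (P) for $N$.

Given $(u_\theta,c_\theta)$ and $\eta$ as in (P), define

$$e(\theta)=G(x^{u_\theta})-c_\theta,\qquad\rho(\theta)=|e(\theta)-\Pi e(\theta)|+\eta,$$

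$$C_\theta=C+\operatorname{co}\Big(\{0\}\cup\big(\Pi e(\theta)+b_2\rho(\theta)B_0\big)\Big).$$

The second summand is compact. So the sets $C_\theta$ are closed and convex, contain $C$, and are Hausdorff continuous. We may assume $\eta\le r$. Since $|e|\le(1+M_GL)r$, we can fix $r$, independently of the family, so small that $r+b_1\rho<r_1$.

*Step 1: there is a continuous family $\tilde u_\theta$ with*

$$\sigma_1(\tilde u_\theta,u_\theta)\le b_1\rho(\theta),\qquad\tilde y_\theta:=G(x^{\tilde u_\theta})\in C_\theta.\tag{28}$$

Consider the continuous families $u'$ with $\sigma_1(u'_\theta,u^*)\le r_1$. They form a complete space under the metric $\max_\theta\sigma_1(u'_\theta,u''_\theta)/\rho(\theta)$. The functional

$$I(u')=\max_\theta\ d_\theta(G(x^{u'_\theta}))/\rho(\theta)$$

is continuous, and $I(u)\le1$ because $c_\theta+\Pi e\in C_\theta$. Ekeland's principle gives a family $\tilde u$ within distance $b_1$ of $u$ that minimizes $I+\operatorname{dist}(\cdot,\tilde u)/b_1$. In particular, $\sigma_1(\tilde u_\theta,u^*)<r_1$.

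Suppose $I(\tilde u)>0$, and put

$$\Theta_0=\{\theta:d_\theta(\tilde y_\theta)\ge I(\tilde u)\rho(\theta)/2\}.$$

Hypothesis (i) of Lemma 4 holds for $\tilde u$. To check (ii), let $|y^*|=1$ and $\langle C_\theta-\tilde y_\theta,y^*\rangle\ge0$. Since $C_\theta\supset c_\theta+\Pi e+b_2\rho B_0$,

$$b_2\rho\,|y^*|_{Y_0}\le|c_\theta+\Pi e-\tilde y_\theta|\le(1+M_GLb_1)\rho .$$

Thus $|y^*|_{Y_0}\le\varepsilon$.

Apply Lemma 4 with $\ell=h\rho$, where $h>0$ is small. On $\Theta_0$ the quotient defining $I$ falls by at least $\varepsilon h/2$. Outside $\Theta_0$ it remains at most $I(\tilde u)/2+M_GLb_0h$, by (6). So for every small $\eta'>0$, Lemma A(c) gives a continuous family $u'$ in our space with

$$I(u')\le I(\tilde u)-\varepsilon h/2+\eta',\qquad\operatorname{dist}(u',\tilde u)\le b_0h+\eta'.$$

Minimality of $\tilde u$ now implies $\varepsilon/2\le b_0/b_1=\varepsilon/4$, which is false. Hence $I(\tilde u)=0$, and (28) holds.

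*Step 2: construction of the pair in (P).* Write $\varphi(\theta)=\phi(x^{u_\theta})-\phi(x^*)$, and let $O$ be the open set where $\varphi>b_3\rho$. On $O$, (6) and (28) give $\phi(x^{\tilde u_\theta})>\phi(x^*)$. By optimality, $\tilde y_\theta\notin C$ there. Strict separation and a partition of unity give a continuous $q:O\to Y^*$ with

$$\langle c-\tilde y_\theta,q(\theta)\rangle>0\quad\text{for all }c\in C.$$

By (28), $\tilde y_\theta=c+sy$ for some $c\in C$, $s\in[0,1]$ and $y\in\Pi e+b_2\rho B_0$. Hence $\langle y,q\rangle<0$, and in particular $|q|_{Y_0}>0$. The function $q_0=\Pi^*q/|q|_{Y_0}$ is therefore continuous on $O$, and

$$|q_0|\le|\Pi|,\qquad|q_0|_{Y_0}=1,\qquad\langle e,q_0\rangle\le b_2\rho.$$

By (26), there is a continuous $q_1$ on $\Theta$ with $|q_1|\le1$ and $\langle e-\Pi e,q_1\rangle\le-\rho+2\eta$. Choose a continuous $\chi:\Theta\to[0,1]$ that equals $0$ where $\varphi\le2b_3\rho$ and equals $1$ where $\varphi\ge3b_3\rho$. Its support lies in $O$. Define

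$$\lambda_0=\kappa(1-\chi),\qquad y^*=\kappa\big(\chi q_0+b_4(q_1-\Pi^*q_1)\big).$$

These functions are continuous on $\Theta$, and $|y^*|\le1$. Since $q_1-\Pi^*q_1$ vanishes on $Y_0$, we have $|y^*|_{Y_0}=\kappa\chi$. So $(\lambda_0,y^*)\in N$. Finally,

$$\lambda_0\varphi+\langle e,y^*\rangle\le\kappa\big(3b_3\rho+b_2\rho-b_4\rho+2b_4\eta\big)\le2\eta.$$

As $\eta$ is arbitrary, (P) holds. □

**Proof of Theorem 3** Take the multiplier of Theorem 2, and apply (10) and (11) to $w$ and $-w$. By (3), $\mu_0=\lambda_0\phi'(x^*)$ and $\mu_1=G'(x^*)^*y^*$. Likewise, $\langle w,a(t)\rangle=\langle g_x(t)w,p(t)\rangle$ a.e. for each $w$. Approximation by simple functions extends this identity to measurable $w(\cdot)$. Then (7) becomes (17). □

## Appendix

The first lemma is a parametric form of the usual chattering argument; compare Li and Yong (1995, Ch. 4).

**Lemma A** Let $f\in L_1(J,X)$.

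(a) The map $\chi\mapsto\mathcal K(\chi f)$ is continuous from the unit ball of $L_\infty(J,\mathbb R)$, with the weak\* topology, into $\mathcal X$.

(b) The map $(\mu,a)\mapsto\langle f,p\rangle$ is continuous from $\mathcal P_m$ into $L_1(J,\mathbb R)$.

(c) Let $u_\theta$ and $\xi(\theta)$ be continuous on a compact metric space, with $\sigma_1(u_\theta,u^*)+b_0|\xi(\theta)|<r_0$. For each $\eta>0$ there is a continuous family $u'_\theta\in\mathcal U$ with

$$\sigma_1(u'_\theta,u_\theta)\le b_0|\xi(\theta)|+\eta,\qquad|x^{u'_\theta}-x^{u_\theta,\xi(\theta)}|\le\eta.$$

*Proof* (a) Let $\chi_n\to\chi$ weak\* in the ball, which is metrizable. Then $\int\chi_nh\to\int\chi h$ in norm for simple $h$, and hence uniformly for $h$ in a compact subset of $L_1(J,X)$. The functions $1_{[0,t]}S(t-\cdot)f$, $t\in J$, form such a subset.

(b) By (8), $\int\chi\langle f,p\rangle dt$ is the value at $\mathcal K(\chi f)$ of the functional $\mu+a$ on $\mathcal X$. For $|\chi|\le1$ these points form a compact set, by (a). A bounded, pointwise convergent net of functionals converges uniformly on it. Now take the supremum over $\chi$.

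(c) Divide $J$ into $j$ equal intervals. Divide each of them into consecutive pieces of relative lengths $\xi_1(\theta),\dots,\xi_n(\theta),1-|\xi(\theta)|$, and use the controls $u_1,\dots,u_n,u_\theta$ on these pieces. This defines a continuous family $u^j_\theta$.

Let $j\to\infty$ and $\theta_j\to\theta$. The indicator of the union of the $i$-th pieces converges weak\* to the constant $\xi_i(\theta)$. Hence $\limsup\sigma_1(u^j_{\theta_j},u_{\theta_j})\le b_0|\xi(\theta)|$. By (a) and Gronwall's inequality, the trajectories converge to $x^{u_\theta,\xi(\theta)}$. Compactness of the parameter space makes both statements uniform in $\theta$. □

The second lemma is essentially Lemma 1 of Seierstad (2000), with the continuity of the derivative recorded.

**Lemma B** Let $E_1$ be a closed separable subspace of a Banach space $E$, spanned densely by vectors $e_j$ with $|e_j|\le1$. Let $\zeta_j$ be independent real random variables with a common $C^1$ density $\alpha$ supported in $[-1,1]$, and put $\zeta=\sum_{j\ge1}2^{-j}\zeta_je_j$. For $f$ Lipschitz of rank $m$ on a ball, with values in a Banach space, define $f^\delta(x)=\mathbb Ef(x+\delta\zeta)$ on the ball whose radius is smaller by $\delta$.

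Then $f^\delta$ has rank $m$, and $|f^\delta-f|\le m\delta$. The function $f^\delta$ is convex if $f$ is. It has a Gâteaux derivative $\nabla f^\delta(x)$ along $E_1$. The value $\nabla f^\delta(x)w$ is jointly sequentially continuous in $x$, $w\in E_1$ and $f$, for pointwise convergence of maps of rank $m$.

*Proof* The first three assertions follow by averaging. Translating the variable $\zeta_j$ gives

$$\nabla f^\delta(x)e_j=-2^j\delta^{-1}\,\mathbb E\big[f(x+\delta\zeta)\,\alpha'(\zeta_j)/\alpha(\zeta_j)\big].$$

The weight is integrable, so this expression is continuous in $(f,x)$ by dominated convergence. Thus $f^\delta$ is continuously differentiable along each finite dimensional span of the $e_j$. The common rank $m$ extends existence, linearity and continuity of the derivative to all $w\in E_1$. □

**Proof of Remark 2** Suppose $B(\bar y,r)\subset C+B_0$, where $B_0$ is the unit ball of $Y_0$. Enlarge $Y_0$ to contain $\bar y-c^*$. Then (12) gives

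$$r\le(1+|\bar y-c^*|)\,|y^*|_{Y_0}+|G(x)-c^*|.$$

The last term tends to zero with $\varepsilon$, so (Q) holds for small $\varepsilon$. For the state constraint, take $Y=\mathbb R^n\times C(J,\mathbb R)$ and $C=\{0\}\times\{y:y\le0\}$. □

**Proof of Remark 5** Take $X=H_0^1\times L_2\times\mathbb R$. Let $S$ be the wave group on the first two components and the identity on the third, and put

$$g=(0,\ f(x_1)+1_\omega u,\ |u|^2),\qquad\phi=-x_3(T)/2,\qquad G=(x_1,x_2)(T).$$

Let $U$ be the closed ball of radius $|u^*|_\infty+1$ in $L_2(\omega)$, and let $\mathcal U$ consist of all measurable $U$-valued controls.

Suppose (Q) fails. Then there is a net of solutions of (12)–(15) with $\varepsilon\to0$, $|y^*|=1$ and $y^*\to0$ weak\*. By (15), $\mu=G^*y^*$. By (14),

$$\Big|\int\langle x,a\rangle dt\Big|\le\text{const}\cdot|x_1|_{C(J,L_2)}\quad\text{for all }x\in\mathcal X.\tag{29}$$

In particular, the third component of $p$ vanishes.

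For $h$ in the unit ball of $L_\infty(J,L_2(\omega))$, put $x^h=\mathcal K(0,1_\omega h,0)$. Apply (13) to $u^*\pm h$, and use (8) and $\sigma(\hat u,u^*)\le\varepsilon$. This gives

$$\langle Gx^h,y^*\rangle+\int\langle x^h,a\rangle dt\to0\quad\text{uniformly in }h.$$

For each fixed $h$ the first term tends to zero, and hence so does the second. The first components of the $x^h$ are bounded in $C(J,H^1_0)\cap C^1(J,L_2)$, so they are relatively compact in $C(J,L_2)$. By (29), the second term therefore tends to zero uniformly in $h$. Then so does the first.

Exact controllability implies that the points $Gx^h$ cover a ball about $0$. Indeed, the minimal norm controls are restrictions of solutions of the adjoint wave equation, and their norm in $C(J,L_2(\omega))$ is bounded by a constant times that of the target. This contradicts $|y^*|=1$, and (Q) follows.

The gradient of an $H^1$ function vanishes a.e. on the preimage of a null set. So if the space-time gradient of $z^*$ is nonzero a.e., then $f$ is differentiable at the value of $z^*$ at almost every point. By dominated convergence, $z\mapsto f(z)$ is then Gâteaux differentiable from $H_0^1$ to $L_2$ at $z^*(t)$ for a.e. $t$.

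Theorem 3 now applies, with $\psi$ the second component of $p$. The third component is $-\lambda_0/2$. Since $u^*(t)$ is interior to $U$, (9) gives $\psi=\lambda_0u^*$ on $J\times\omega$. □
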